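# Convex Acceleration Has No Local Lyapunov Function, but Nonconvex Acceleration Does

Claude

*Autonomous unpublished manuscript*

## Abstract

The usual Lyapunov functions for accelerated gradient descent (AGD) contain the unknown minimizer. The Hamiltonian of Jin, Netrapalli and Jordan does not, but its one-step decrease proves only the rate of gradient descent (GD). We ask whether any Lyapunov function, for any first-order method, avoids both drawbacks.

Call a Lyapunov function $k$-*local* if it, and the proof that it decreases, use the objective only at $k$ stored points and at the new queries. We show that on smooth strongly convex functions with condition number $\kappa$, no $k$-local Lyapunov function certifies fewer than $\kappa^{1-\alpha}/(2k)^{O_\alpha(k)}$ iterations, for any $\alpha>0$. This holds for every deterministic method and for Lyapunov functions of every form. A polynomial speedup over GD therefore needs $k=\Omega(\log\kappa/\log\log\kappa)$. This is nearly sharp, since $k=O_\alpha(\log\kappa)$ suffices to certify $\kappa^{1/2+\alpha}$.

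For nonconvex functions with Lipschitz Hessian the answer is reversed. We give an explicit 3-local Lyapunov function that certifies the optimal rate $\tilde O(1/\epsilon^{7/4})$ one step at a time.

## 1 Introduction

The analysis of GD rests on the descent lemma: each step lowers $f$ by a multiple of $\|\nabla f\|^2$. The measure of progress can be read off the current iterate, and the proof uses nothing about $f$ beyond two consecutive points.

Analyses of AGD (Nesterov, 1983) look different. Their Lyapunov functions contain a distance to the minimizer $x^\star$ (Wilson et al., 2016). Jin, Netrapalli and Jordan (2018) identified this as an obstacle in nonconvex optimization, and used instead the Hamiltonian
$$f(x_t)+\frac1{2\eta}\|v_t\|^2,$$
where $v_t$ is the momentum and $\eta$ the step size. It decreases for reasons as local as the descent lemma, but its one-step decrease gives only the rate of GD. Their accelerated rate comes from a separate argument over long blocks of iterations, and they point out that the faster decrease is only amortized.

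One might expect a better Hamiltonian, or a better algorithm, to remove the need for amortization. This suggests the question: **Does acceleration have a descent lemma, that is, a Lyapunov function that looks at a few recent points and decreases at the accelerated rate in every step?**

The answer depends on where the acceleration comes from.

- **Convexity gives no such lemma.** For any deterministic method, a Lyapunov function with boundedly many points certifies the rate of GD and no more, up to a subpolynomial factor. It may be nonlinear, discontinuous and time-dependent, and it may know the optimal value.
- **The threshold is logarithmic.** Up to a $\log\log\kappa$ factor, $\log\kappa$ points are necessary and sufficient to certify a polynomial speedup.
- **A Lipschitz Hessian gives such a lemma, with no convexity.** Three points suffice.

### 1.1 Related Work

| Task | Optimal complexity | One-step bound from the Hamiltonian | Best bound with boundedly many points (this work) |
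|---|---|---|---|
| Strongly convex, halve the gap | $\Theta(\sqrt\kappa)$ | $O(\kappa)$ | $\kappa^{1-o(1)}$ |
| Convex, gradient at most $\epsilon$ | $\Theta(1/\epsilon)$ | $O(1/\epsilon^2)$ | $1/\epsilon^{2-o(1)}$ |
| Nonconvex with Lipschitz Hessian, gradient at most $\epsilon$ | $\Theta(1/\epsilon^{7/4})$ | $O(1/\epsilon^2)$ | $\tilde\Theta(1/\epsilon^{7/4})$ |

*Table 1: Iteration counts when the initial function gap and the smoothness constants are fixed.*

**Certificates of acceleration:** Estimate sequences and duality gaps (Nesterov, 2004; Diakonikolas and Orecchia, 2019) can often be evaluated without $x^\star$. They carry a lower model of $f$, whose validity depends on the convexity inequalities at all earlier queries. In our terms they use an unbounded number of points. The potential for the optimal gradient-norm method of Kim and Fessler (2021) involves the final iterate (Diakonikolas and Wang, 2022). Theorem 1 shows that some nonlocal ingredient is unavoidable.

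**Impossibility results:** The closest earlier results fix both a family of methods and a form of Lyapunov function. Taylor et al. (2018) decide by semidefinite programming whether a quadratic Lyapunov function exists for a given fixed-step method. Sanz-Serna and Zygalakis (2020) rule out Nesterov-type Lyapunov functions for the heavy-ball method. Both allow $x^\star$ to appear. Our lower bound fixes neither the method nor the form. It also differs from memory-query tradeoffs (Marsden et al., 2022), since our methods may store unlimited data.

**Nonconvex acceleration:** The rate $\tilde O(1/\epsilon^{7/4})$ with gradients alone is due to Carmon et al. (2017). Li and Lin (2023) removed the logarithm, Marumo and Takeda (2024) removed the need to know the constants, and Ushiyama and Sato (2026) removed restarts. Zhou (2026) proved the matching deterministic lower bound. In Theorem 4 the new element is the one-step certificate; the rate is known.

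### 1.2 Main Techniques

**Locally consistent oracles:** A local Lyapunov function exists exactly when the method succeeds against an oracle that has to be consistent only with the stored points. This is analogous to the pebble-game characterization of resolution width (Atserias and Dalmau, 2008).

**Proofs as circulations:** We place all adaptive choices of all methods on a single tree, and apply the duality of performance estimation (Drori and Teboulle, 2014; Taylor et al., 2017). If no bad oracle exists, the multipliers of the convexity inequalities form a circulation on the tree, which defines a nonreversible Markov chain. Locality says that this chain has few ways to leave each subtree. We prove a capacity inequality for such chains, using the truncation method of Maz'ya (2011) and an induction on the number of exits.

**A second Hamiltonian:** The heavy-ball map contracts the symplectic form at a constant rate (see França et al., 2019). We evaluate this form on two consecutive increments of the trajectory. The result is computable and contracts up to a cubic error. It also dominates $\|\nabla f\|^2$ unless negative curvature has been found.

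## 2 Preliminaries

### 2.1 Notation

Norms are Euclidean. A function is $\ell$-*smooth* if its gradient is $\ell$-Lipschitz. For a finite set $Z$, we write $f|_Z$ for the values and gradients of $f$ on $Z$. The symbol $c_\alpha$ denotes a constant that depends only on $\alpha$ and may change from line to line.

Methods start at the origin, and all functions satisfy $\inf f=0$ and $f(0)\le\Delta$. Thus the optimal value is known, which only strengthens our lower bound. A *task* is a class of such functions together with a notion of target point.

- **Strongly convex task:** $f$ is $\ell$-smooth and $(\ell/\kappa)$-strongly convex. A target has $f(x)<\Delta/2$.
- **Convex task:** $f$ is $\ell$-smooth and convex. A target has $\|\nabla f(x)\|\le\epsilon$.
- **Nonconvex task:** $f$ is $\ell$-smooth with $\rho$-Lipschitz Hessian. A target has $\|\nabla f(x)\|\le\epsilon$.

### 2.2 Local Lyapunov Functions

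**Definition 1.** A *$k$-point method* is a deterministic procedure with state $(\sigma,Z)$. Here $\sigma$ is arbitrary data, and $Z$ is a set of at most $k$ stored points, initially $\{0\}$. In one iteration the method reads $f|_Z$, queries values and gradients at up to $k$ new points adaptively, updates $\sigma$, and stores at most $k$ of the old and new points. The iteration *succeeds* if one of these old or new points is a target.

Every deterministic first-order method can be written in this way, because $\sigma$ may hold the whole history. The restriction lies in the next definition.

**Definition 2.** A *$k$-local Lyapunov function* for a $k$-point method is a function $V(\sigma,Z,f|_Z)\in[0,\infty]$ with the following property. For every $f$ in the class and every state with $V<\infty$, the next iteration either succeeds or lowers $V$ by at least $1$. It *certifies* an integer $T\ge1$ if $V\le T$ at the initial state for every $f$ in the class.

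The value $\infty$ lets $V$ encode invariants of the method. Since $V$ sees $f$ only on $Z$, the decrease must hold for every function in the class that agrees with the stored data.

After scaling, $f(x_t)$ is a 1-local Lyapunov function for GD, and the Hamiltonian is a 2-local Lyapunov function for AGD on the convex tasks. Nesterov's Lyapunov function would also be local if $x^\star$ could be added to $Z$.

## 3 Main Results

**Theorem 1.** *Let $\alpha\in(0,1)$. If a $k$-local Lyapunov function certifies $T$ for the strongly convex task in dimension $d\ge2\kappa$, then*
$$T\ \ge\ \frac{\kappa^{1-\alpha}}{(2k)^{c_\alpha k}}.$$

In particular, certifying $\kappa^{1-\beta}$ for a fixed $\beta>0$ requires $k=\Omega_\beta(\log\kappa/\log\log\kappa)$. The theorem covers the two usual forms of a Lyapunov argument.

**Corollary 2.** *Fix $k$ and let the dimension be sufficiently large.*

1. *Suppose $\tilde V(\sigma,Z,f|_Z)$ satisfies $\tilde V\ge\min_Z f$ and contracts by a factor $1-\theta$ per iteration, for all states and all functions of the strongly convex task. If $\tilde V\le\mathrm{poly}(\kappa)\Delta$ initially, then $\theta\le\kappa^{-1+o(1)}$.*
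2. *If a $k$-local Lyapunov function certifies $T$ for the convex task, then $T\ge(\ell\Delta/\epsilon^2)^{1-o(1)}$.*

A logarithmic number of points recovers almost all of Nesterov's speedup.

**Theorem 3.** *For every $\alpha>0$ and $\kappa\ge2$, the strongly convex task has an $O_\alpha(\log\kappa)$-point method, making one query per iteration, with a local Lyapunov function that certifies $O_\alpha(\kappa^{1/2+\alpha})$.*

We now turn to the nonconvex task.

**Setting of hyperparameters:** Assume $\epsilon\le\ell^2/\rho$. As in Jin et al. (2018), put $\eta=1/(4\ell)$ and $\theta=(\rho\epsilon)^{1/4}/(4\sqrt\ell)\le1/4$. Replacing $f(x)$ by $\eta^3\rho^2f(x/(\eta\rho))$, we may assume
$$\eta=1,\qquad \ell=\tfrac14,\qquad\rho=1,\qquad\epsilon=16\theta^4.$$

Algorithm 1 is the heavy-ball method with a speed limit and the negative curvature step of Carmon et al. (2017) and Jin et al. (2018).

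> **Algorithm 1.** Start from $(x,v)=(0,0)$. In each iteration let $g=\nabla f(x)$, $v^+=(1-\theta)v-g$ and $x^+=x+v^+$.
>
> (a) If $\|v^+\|>\theta^3/2$, move to $(x-g,0)$.
>
> (b) Otherwise, if $\langle\nabla f(x^+)-g,v^+\rangle<-\theta^2\|v^+\|^2$, move to $(z,0)$, where $z$ is whichever of $x\pm\theta^2v^+/\|v^+\|$ has the smaller value.
>
> (c) Otherwise, move to $(x^+,v^+)$.

The stored points are $x$ and $x-v$. With $g^-=\nabla f(x-v)$ and $\chi=\ln\theta^{-2}$, define
$$E=f(x)-\tfrac12\langle g,v\rangle+\tfrac{2-\theta}4\|v\|^2,\qquad Q=\langle g,v\rangle-\langle g^-,v^+\rangle,\qquad \mathcal V=E+\frac{\theta^6}{100}\,\psi(Q).$$
Here $\psi(Q)$ is $\chi^{-1}\ln\big(Q/(2\theta^8)\big)$ clipped to $[0,1]$, with $\psi(Q)=0$ for $Q\le0$. Call a state *valid* if $\|v\|\le\theta^3/2$ and $\langle g-g^-,v\rangle\ge-\theta^2\|v\|^2$. Every state produced by the algorithm is valid.

**Theorem 4.** *We have $\mathcal V\ge\inf f$ at every state. At every valid state with $\|\nabla f(x)\|>\epsilon$, one iteration of Algorithm 1 lowers $\mathcal V$ by at least $\theta^7/(400\chi)$. Hence, in the original units, the nonconvex task has a 3-local Lyapunov function that certifies*
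$$O\left(\left(\frac{\ell^{1/2}\rho^{1/4}\Delta}{\epsilon^{7/4}}+\frac{\ell^{1/2}}{(\rho\epsilon)^{1/4}}\right)\log\frac{16\ell}{\sqrt{\rho\epsilon}}\right).$$

## 4 Overview of Analysis

Section 4.1 restates locality as a game against an oracle. Sections 4.2 and 4.3 construct the oracle needed for Theorem 1. Section 4.4 gives the identities behind Theorem 4. The remaining proofs are in the appendix.

### 4.1 Locally Consistent Oracles

An oracle is *locally consistent* if, in each iteration, its answers at the stored points and at the new queries agree with some function in the class. That function may change from one iteration to the next.

**Lemma 5.** *If a local Lyapunov function certifies $T$, then the method succeeds within $T+1$ iterations against every locally consistent oracle. Conversely, a method that succeeds within $T$ iterations against all such oracles has, after adding a counter to $\sigma$, a local Lyapunov function that certifies $T$.*

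*Proof.* For the first claim, apply Definition 2 in each iteration to a function that agrees with that iteration's data. Then $V$ drops by at least $1$ in each unsuccessful iteration, and it cannot become negative.

For the converse, set $V=T-t$ on every triple $(\sigma,Z,f|_Z)$ that arises after $t$ unsuccessful iterations against some locally consistent oracle. Set $V=\infty$ elsewhere. Any $f$ that agrees with the stored data gives a locally consistent continuation, so Definition 2 holds. ∎

### 4.2 A Capacity Inequality

A *tree of width $K$* is a rooted tree with root $0$ in which every vertex $j$ has a set $P_j$ of at most $K$ strict ancestors. We require $P_0=\emptyset$ and
$$0\in P_j\subseteq P_{j'}\cup\{j'\}\quad\text{when $j'$ is the parent of $j$.}$$
Vertices will be queries, and $P_j$ will be the points held when query $j$ is made.

Write $i\sim j$ if $i\in P_j$ or $j\in P_i$. By induction, the members of $P_j\cup\{j\}$ are pairwise adjacent. Also, every edge leaving the subtree rooted at $j$ ends in $P_j$.

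Take a finite such tree and add a vertex $\star$ of depth $-1$. A *circulation* consists of flows $m_{ij}\ge0$ for $i\sim j$, flows $m_{i\star}>0$ from all tree vertices, and one flow $m_{\star0}=\Phi$. Inflow must equal outflow at every vertex. Put
$$LG(i)=\sum_jm_{ij}\big(G(i)-G(j)\big).$$

Consider the Markov chain that moves from $i$ to $j$ with probability proportional to $m_{ij}$ and stops at $\star$. Let $X_s$ be the first vertex of depth at most $s$ that it visits. For a tree vertex $i$ define
$$u_i(j)=\mathbb P_j\big(X_{\mathrm{depth}(i)}=i\big),\qquad U_i=Lu_i(i).$$
The function $u_i$ equals $1$ at $i$ and vanishes outside the subtree of $i$. It satisfies $Lu_i=0$ at every other vertex of depth at least $\mathrm{depth}(i)$.

**Lemma 6 (Capacity inequality).** *Let the tree have width $K\ge1$ and at most $N$ levels. If weights $w_j\ge0$ satisfy $\sum_jw_ju_i(j)^2\le U_i$ for every $i$, then*
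$$\sum_jw_j\le(2K)^{c_\alpha K}N^{1+\alpha}\,\Phi.$$

The proof cuts the levels into blocks. In each block we wait until the chain visits the most likely vertex of its current level. Before that time, the chain has one fewer vertex available at each level. At that time, we can restart it while losing only a factor $K$ in weight. This gives a recursion in both the width and the number of levels.

### 4.3 Main Framework

Given points $x_j$, vectors $g_j$ and numbers $h_j$, put $p_j=x_j-g_j$ and consider the inequalities
$$h_i\ge h_j+\langle g_j,p_i-p_j\rangle.\tag{1}$$
These are the interpolation inequalities for a 1-smooth convex function with gradients $g_j$ and values $h_j+\|g_j\|^2/2$ at the points $x_j$.

**Lemma 7 (Adversary).** *Let $W=2(2K)^{c_\alpha K}N^{1+\alpha}$, with the constant of Lemma 6, and let $d\ge2N$. Suppose queries $x_0=0,x_1,\dots,x_{N-1}\in\mathbb R^d$ and index sets $P_j$ are chosen adaptively, with $P_0=\emptyset$, $|P_j|\le K$ and $0\in P_j\subseteq P_{j-1}\cup\{j-1\}$ for $j\ge1$. Then one can choose answers $(h_j,g_j)$ online so that (1) holds within every set $P_j\cup\{j\}$, and*
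$$h_j\ge0,\qquad\langle g_i,g_j\rangle\ge0,\qquad\|g_j\|^2\ge1/W,\qquad h_0+\|g_0\|^2=1.\tag{2}$$

If this system were infeasible, its Lagrange multipliers would contradict Lemma 6. To deduce Theorem 1, we add a small quadratic to the answers and check that each iteration remains consistent with the optimal value $0$.

### 4.4 Two Hamiltonians

**Lemma 8.** *Let $\|v\|,\|v^+\|\le M$, and let $E^+,Q^+$ be the values of $E,Q$ at $(x^+,v^+)$. Then*
$$E^+\le E-\frac\theta4\|v+v^+\|^2+\frac{M^3}{12},\qquad|Q^+-(1-\theta)Q|\le M^3.$$

In case (c) of Algorithm 1, $E$ cannot grow appreciably, and $\ln Q$ falls by $\Omega(\theta)$ as long as the gradient is large. In cases (a) and (b), $E$ falls by more than the whole range of the term containing $Q$.

## 5 Conclusions

Convex acceleration cannot be verified from a bounded number of points, whatever the method. This explains why its Lyapunov functions refer to the minimizer, to a future iterate, or to a long history. Acceleration from a Lipschitz Hessian can be verified from three points.

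Three questions remain open. The first is to close the $\log\log\kappa$ gap between Theorems 1 and 3. The second is whether Theorem 1 extends to randomized methods whose Lyapunov functions decrease only in expectation. The third is whether the logarithm in Theorem 4 is necessary.

## References

- A. Atserias and V. Dalmau. A combinatorial characterization of resolution width. *J. Comput. Syst. Sci.*, 2008.
- Y. Carmon, J. Duchi, O. Hinder and A. Sidford. "Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions. *ICML*, 2017.
- J. Diakonikolas and L. Orecchia. The approximate duality gap technique. *SIAM J. Optim.*, 2019.
- J. Diakonikolas and P. Wang. Potential function-based framework for minimizing gradients in convex and min-max optimization. *SIAM J. Optim.*, 2022.
- Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Math. Program.*, 2014.
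- G. França, J. Sulam, D. Robinson and R. Vidal. Conformal symplectic and relativistic optimization. arXiv:1903.04100, 2019.
- C. Jin, P. Netrapalli and M. I. Jordan. Accelerated gradient descent escapes saddle points faster than gradient descent. *COLT*, 2018. arXiv:1711.10456.
- D. Kim and J. Fessler. Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. *J. Optim. Theory Appl.*, 2021.
- H. Li and Z. Lin. Restarted nonconvex accelerated gradient descent. *JMLR*, 2023.
- A. Marsden, V. Sharan, A. Sidford and G. Valiant. Efficient convex optimization requires superlinear memory. *COLT*, 2022.
- N. Marumo and A. Takeda. Parameter-free accelerated gradient descent for nonconvex minimization. *SIAM J. Optim.*, 2024.
- V. Maz'ya. *Sobolev Spaces*, 2nd edition. Springer, 2011.
- Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.*, 1983.
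- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- J. M. Sanz-Serna and K. Zygalakis. The connections between Lyapunov functions for some optimization algorithms and differential equations. arXiv:2009.00673, 2020.
- M. Schmidt, N. Le Roux and F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. *NIPS*, 2011.
- A. Taylor, J. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 2017.
- A. Taylor, B. Van Scoy and L. Lessard. Lyapunov functions for first-order methods: tight automated convergence guarantees. *ICML*, 2018.
- K. Ushiyama and S. Sato. A restart-free accelerated algorithm for nonconvex minimization. arXiv:2606.30050, 2026.
- A. Wilson, B. Recht and M. I. Jordan. A Lyapunov analysis of momentum methods in optimization. arXiv:1611.02635, 2016.
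- D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.

## A Proof of the Capacity Inequality

### A.1 Common setup

Read with $s$ decreasing, $(X_s)$ is a Markov chain, and each $u_i(X_s)$ is a supermartingale. Indeed, it is a martingale down to level $\mathrm{depth}(i)$ and is zero afterwards.

**Potentials.** A *potential of level $t\ge0$* is a function $G$ with values in $[0,1]$ that vanishes at depths below $t$ and has $LG\ge0$ at depths at least $t$. Its *charge* is
$$\mathrm{ch}_t(G)=\sum_{\mathrm{depth}(i)\ge t}LG(i)=\sum_{\mathrm{depth}(i)<t}\sum_jm_{ij}G(j).$$
The second equality holds because flow balance makes $LG$ sum to zero over all vertices. It shows that the charge is monotone among functions vanishing at depths below $t$. We use two operations on potentials.

- **Truncation.** For $y>0$, the function $\min(G/y,1)$ is a potential of level $t$, by concavity. Its charge is at most $\mathrm{ch}_t(G)/y$.
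- **Restriction.** For $t'\ge t$, the function $G_{t'}(a)=G(a)-\mathbb E_aG(X_{t'-1})$ is a potential of level $t'$. Since $LG_{t'}=LG$ at depths at least $t'$, its charge is at most $\mathrm{ch}_t(G)$.

For $s\ge t$ and $\mathrm{depth}(a)\le s$, define the one-step loss
$$\gamma_s(a)=G(a)-\mathbb E_aG(X_{s-1})\ge0.$$
For $s\ge t'$, this loss is the same for $G$ and $G_{t'}$. Given $X_s=a$, the expected sum of the losses at levels $s,s-1,\dots,t$ is $G(a)\le1$.

**Sources.** A *source of width $k$* consists of a vertex $j$, a starting level $s_0\ge\mathrm{depth}(j)$, and a *corridor* of vertex sets $(A_s)_{s\le s_0}$ with $|A_s|\le k$. Start the chain at $j$, and let $\mathcal S_s$ be the event that $X_r\in A_r$ for all $r\in[s,s_0]$. The *loss* of the source is
$$\Lambda(G)=\sum_{s=t}^{s_0}\mathbb E_j\big[\gamma_s(X_s)\,;\,\mathcal S_s\big]\le G(j).$$
A finite family of sources with weights $w\ge0$ is *admissible* if $\sum w\,u_i(j)^2\le U_i$ for every $i$, where the sum runs over the family.

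### A.2 The recursion

Fix an integer $B\ge2$ and put
$$c_1=5000K\ln B,\qquad c_2=9K^2B^2,\qquad C(k,n)=\big(B(c_1+1)\big)^nc_2^k.$$

**Lemma 9.** *Let $0\le k\le K$ and let $G$ be a potential of level $t$. Every admissible family of width-$k$ sources with starting levels in $[t,t+B^n)$ satisfies*
$$\sum w\,\Lambda(G)^3\le C(k,n)\,\mathrm{ch}_t(G).$$

*Proof.* For $k=0$ all losses vanish. We use induction on $n$.

For $n=0$, only sources at vertices of depth $t$ contribute. By admissibility, the left side is at most $\sum_{\mathrm{depth}(i)=t}U_iG(i)$. This is the charge of the function
$$a\mapsto\sum_{\mathrm{depth}(i)=t}G(i)u_i(a)=\mathbb E_aG(X_t),$$
which is at most $G$. The claim follows from monotonicity of the charge.

Now let $n,k\ge1$, and cut $[t,t+B^n)$ into $B$ blocks of length $B^{n-1}$. Write $\mathrm{ch}=\mathrm{ch}_t(G)$. In a block with lowest level $t'$ we use the potential $G_{t'}$, whose charge is at most $\mathrm{ch}$.

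Fix a source. Put $\nu_s(a)=\mathbb P_j(\mathcal S_s,X_s=a)$ and $\pi_s=\mathbb P_j(\mathcal S_s)$. Levels with $\pi_s=0$ contribute nothing and are ignored. Let $a_s$ maximize $\nu_s$, so that $\nu_s(a_s)\ge\pi_s/k$.

Let $r_s$ be the probability that $\mathcal S_s$ holds and that $s$ is the largest level in its block, at most $s_0$, with $X_s=a_s$. Splitting each block at that level gives
$$\Lambda(G)=\sum_J\sum_a\nu_{s_J}(a)\Lambda_{J,a}+\sum_sr_s\Lambda_s,\tag{3}$$
with the following notation.

- $J$ runs over the blocks containing a level at most $s_0$, and $s_J$ is the largest such level in $J$.
- $\Lambda_{J,a}$ is the loss within $J$ of the source starting from $a$ at level $s_J$ with corridor $(A_s\setminus\{a_s\})$. This source has width $k-1$.
- $\Lambda_s$ is the loss, within the block of $s$, of the source starting from $a_s$ at level $s$ with the original corridor.

Call $s$ *safe* if this last source stays in its corridor through the lowest level of its block with probability at least $1/2$. Write (3) as
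$$\Lambda(G)=\Lambda^{\rm early}+\Lambda^{\rm safe}+\Lambda^{\rm unsafe},$$
where $\Lambda^{\rm early}$ is the first sum.

**Early part.** There are at most $kB$ terms, so
$$(\Lambda^{\rm early})^3\le(kB)^2\sum_{J,a}\nu_{s_J}(a)^2\Lambda_{J,a}^3.$$
Give the new sources the weights $w\,\nu_{s_J}(a)^2$. In each block, the new sources from all the original sources form an admissible family, because
$$\sum_a\nu_{s_J}(a)^2u_i(a)^2\le\Big(\sum_a\nu_{s_J}(a)u_i(a)\Big)^2\le u_i(j)^2.$$
Applying the induction hypothesis in each block gives
$$\sum w\,(\Lambda^{\rm early})^3\le k^2B^3\,C(k-1,n-1)\,\mathrm{ch}.\tag{4}$$

**Weights for the other two parts.** Give the source at $a_s$ the weight $w'=w\,r_s\pi_s/k$. We have $(\pi_s/k)u_i(a_s)\le\nu_s(a_s)u_i(a_s)\le u_i(j)$. By optional stopping, $\sum_{s\in J}r_su_i(a_s)\le u_i(j)$. Hence
$$\sum_{s\in J}r_s\frac{\pi_s}k\,u_i(a_s)^2\le u_i(j)^2,$$
and these sources also form an admissible family in each block.

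**Unsafe part.** For unsafe $s$, intersect the event defining $r_s$ with the event that the chain then leaves the corridor within the same block. The intersection has probability at least $r_s/2$. These intersections are pairwise disjoint, and those with index at most $s$ lie in $\mathcal S_s$. Thus
$$R_s:=\sum_{\text{unsafe }s'\le s}r_{s'}\le2\pi_s\le2,$$
and so
$$\sum_{\rm unsafe}r_s\pi_s^{-1/2}\le\sqrt2\sum_{\rm unsafe}r_sR_s^{-1/2}\le\sqrt2\int_0^2y^{-1/2}\,dy=4.$$
Hölder's inequality now gives $(\Lambda^{\rm unsafe})^3\le16\sum_sr_s\pi_s\Lambda_s^3$. By induction,
$$\sum w\,(\Lambda^{\rm unsafe})^3\le16kB\,C(k,n-1)\,\mathrm{ch}.\tag{5}$$

**Safe part.** Put $\lambda=\Lambda^{\rm safe}\le1$ and $\varphi(y)=\min(y,By^2)$. Since $\sum_sr_s\le B$, the safe levels with $\Lambda_s\ge\lambda/(2B)$ contribute at least $\lambda/2$ to $\sum_s r_s\Lambda_s$. At those levels, $\varphi(\Lambda_s)\ge\lambda\Lambda_s/2$.

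Moreover $\pi_s\ge\sum_{s'\le s}r_{s'}\Lambda_{s'}$, because the total loss at levels at most $s$ is at most $\pi_s$. Nonnegative numbers $z_s$ satisfy $\sum_sz_s\sum_{s'\le s}z_{s'}\ge\frac12(\sum_sz_s)^2$. Therefore
$$\sum_{\rm safe}r_s\pi_s\varphi(\Lambda_s)\ge\frac\lambda2\cdot\frac12\Big(\frac\lambda2\Big)^2=\frac{\lambda^3}{16}.\tag{6}$$

Fix a block with lowest level $t'$, and fix $y\in(0,1]$. A safe source with $\Lambda_s\ge y$ starts at a vertex where the potential $H=\min(G_{t'}/y,1)$ equals $1$. The expected loss of $H$ after leaving the corridor is at most the probability of leaving it, which is at most $1/2$. So this source has loss at least $1/2$ for $H$. The induction hypothesis, applied to $H$, gives
$$\sum_{\text{safe},\ \Lambda_s\ge y}w'\le\frac{8\,C(k,n-1)\,\mathrm{ch}}y.$$
Integrate this against $\varphi'(y)\,dy$, using $\int_0^1\varphi'(y)\,dy/y=2+\ln B$. Summing over the blocks and using (6),
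$$\sum w\,(\Lambda^{\rm safe})^3\le128kB(2+\ln B)\,C(k,n-1)\,\mathrm{ch}.\tag{7}$$

**Conclusion.** We have $(x+y+z)^3\le9(x^3+y^3+z^3)$ for nonnegative numbers, and $9(272+128\ln B)\le5000\ln B$. Hence (4), (5) and (7) give
$$\sum w\,\Lambda(G)^3\le B\big(c_2C(k-1,n-1)+c_1C(k,n-1)\big)\,\mathrm{ch}=C(k,n)\,\mathrm{ch}.\qquad∎$$

### A.3 Proof of Lemma 6

Let $G=1$ on the tree and $G(\star)=0$. This is a potential of level $0$ with charge $\Phi$.

For each vertex $j$, take a source of weight $w_j$ with $s_0=\mathrm{depth}(j)$ and $A_{s_0}=\{j\}$. For $s<s_0$, let $A_s=P_i$, where $i$ is the vertex of depth $s+1$ on the path from the root to $j$. The chain leaves this corridor only by reaching $\star$, after which there is no loss. So $\Lambda(G)=1$.

Lemma 9 gives $\sum_jw_j\le C(K,n)\Phi$ for $n=\lceil\log_BN\rceil$. Choose an integer $B\le(2K)^{c_\alpha}$ with $c_1+1\le B^\alpha$. Then
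$$C(K,n)\le(BN)^{1+\alpha}(3KB)^{2K}\le(2K)^{c_\alpha K}N^{1+\alpha}.\qquad∎$$

## B Proof of the Lower Bound

### B.1 Proof of Lemma 7

Form a tree with $N$ levels in which each vertex above the last level has one child $j$ for every possible next move. A move consists of an allowed set $P_j$ and real coefficients $c_{ji}$ indexed by the strict ancestors $i$ of $j$. It represents the query $x_j=\sum_ic_{ji}g_i$.

The inequalities (1) for $i\sim j$ and the conditions (2) are then linear in the numbers $h_j$ and $\Gamma_{ij}=\langle g_i,g_j\rangle$. We first solve them on the whole tree, with $\Gamma$ positive semidefinite.

**Finite subtrees.** Fix a finite subtree containing the root. Let $\mathcal C$ be the cone of pairs $(h,\Gamma)$ with $h\ge0$ and with $\Gamma$ positive semidefinite and entrywise nonnegative. We claim that some nonzero element of $\mathcal C$ satisfies (1) and
$$\Gamma_{jj}\ge(h_0+\Gamma_{00})/W\quad\text{for all }j.$$

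Suppose not. The slice $\sum_jh_j+\operatorname{tr}\Gamma=1$ of $\mathcal C$ is compact and convex. By separation, there are $m_{ij},w_j\ge0$ such that, with $\Phi=\sum_jw_j/W$,
$$\sum_{i\sim j}m_{ij}\big(h_i-h_j-\langle g_j,p_i-p_j\rangle\big)+\sum_jw_j\|g_j\|^2-\Phi\big(h_0+\|g_0\|^2\big)<0\tag{8}$$
on $\mathcal C\setminus\{0\}$.

Taking $\Gamma=0$ shows that the coefficient of each $h_i$ is negative. Call it $-m_{i\star}$ and put $m_{\star0}=\Phi$. This defines a circulation, and $\Phi=\sum_im_{i\star}>0$.

Next take $h=0$ and nonnegative scalars $g_j$, with $g_\star=p_\star=0$. Since $p_0=-g_0$, inequality (8) and flow balance give
$$\sum_jw_jg_j^2\le\sum_{i,j}m_{ij}\,g_j(p_i-p_j)=-\sum_jp_j\,Lg(j),$$
where the middle sum includes the edges at $\star$.

Choose $g=u_i$. Outside the subtree of $i$ we have $p_j=0$, because $p_j$ depends only on the values of $g$ at $j$ and its ancestors. At $i$ we have $p_i=-1$. At the strict descendants of $i$ we have $Lg=0$. Therefore
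$$\sum_jw_ju_i(j)^2\le U_i.$$
Lemma 6 now gives $W\Phi\le W\Phi/2$, a contradiction. This proves the claim.

Adding the two inequalities (1) for the pair $\{0,j\}$ gives $\|g_j-g_0\|\le\|x_j\|$. By induction on depth, $\|g_j\|\le b_j\|g_0\|$, where $b_j$ depends only on the path to $j$. Also, $0\le h_j\le h_0+\|g_j\|\|p_j-p_0\|$. So a nonzero solution has $h_0+\|g_0\|^2>0$, and rescaling gives (2).

**The whole tree.** The last two bounds confine each variable to a compact interval that does not depend on the subtree. Each constraint, including positive semidefiniteness of a finite submatrix, is closed and involves finitely many variables. Tychonoff's theorem gives a solution on the whole tree.

**Answering queries.** Given a query $x_j$, write $x_j=\sum_{i<j}c_{ji}g_i+e_j$, with $e_j$ orthogonal to the earlier vectors $g_i$. Move to the child given by these coefficients and by $P_j$, and use its value $h_j$.

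Choose $g_j$ to have the inner products prescribed by $\Gamma$. Take its component outside $\operatorname{span}(g_0,\dots,g_{j-1})$ to be orthogonal to $e_0,\dots,e_j$, which is possible since $d\ge2N$. Then every $e_i$ is orthogonal to every $g_j$. So (1) and (2) hold for the actual queries. ∎

### B.2 Proof of Theorem 1

Put $K=2k$ and $N=k(T+1)+1$, and take $W\ge N$ from Lemma 7. It suffices to derive a contradiction from
$$\kappa\ge9(K+1)^2W,$$
since the opposite inequality rearranges to the stated bound. Under this assumption $d\ge2N$. Put $\mu=1/(\kappa-1)$, and rescale so that $\ell=1+\mu$ and $\Delta=2$.

Run the method for $T+1$ iterations. Let $P_j$ consist of the origin, the stored points, and the earlier queries of the current iteration. Using Lemma 7, answer query $j$ with
$$\text{value }\ 1+h_j+\tfrac12\|g_j\|^2+\tfrac\mu2\|x_j\|^2,\qquad\text{gradient }\ g_j+\mu x_j.$$
All values are at least $1=\Delta/2$, so no iteration succeeds. By Lemma 5, it remains to show that this oracle is locally consistent.

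Let $I$ index the origin together with the stored and new points of one iteration. Then $|I|\le K+1$, and (1) holds within $I$. For $c\in[-2,0]$ define
$$h^c(z)=\max\Big\{c,\ \max_{j\in I}\big(h_j+\langle g_j,z-p_j\rangle\big)\Big\},$$
$$f^c(x)=1+\min_z\Big\{h^c(z)+\tfrac12\|x-z\|^2\Big\}+\tfrac\mu2\|x\|^2.$$
The middle term of $f^c$ is a Moreau envelope, so $f^c$ is $(1+\mu)$-smooth and $\mu$-strongly convex.

By (1) and $h_j\ge0$, we have $h^c(p_j)=h_j$ and $g_j\in\partial h^c(p_j)$. So for $x=x_j$ the inner minimum is attained at $p_j$, and $f^c$ reproduces the answers. In particular $f^c(0)\le2$.

Finally we choose $c$ so that $\min f^c=0$. Clearly $\min f^0\ge1$. For the other endpoint, take
$$z=p_0-3\sum_{j\in I}g_j/\|g_j\|^2.$$
By (2), $\langle g_j,z-p_0\rangle\le-3$ for all $j\in I$, and $\|z\|\le4(K+1)\sqrt W$. By (1) with $i=0$, every affine piece is at most $h_0-3\le-2$ at $z$. Hence
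$$f^{-2}(z)\le1-2+8\mu(K+1)^2W\le0.$$
Since $\min f^c$ is continuous in $c$, some $f^c$ has minimum $0$ and belongs to the class. ∎

### B.3 Proof of Corollary 2

For the first part, put $V=\max\{0,\,1+\theta^{-1}\ln(2\tilde V/\Delta)\}$. If no stored point is a target, then $\tilde V\ge\Delta/2$. So $V\ge1$, and the next iteration lowers $V$ by at least $1$. Thus $V$ certifies $O(\theta^{-1}\log\kappa)$, and Theorem 1 applies for every $\alpha>0$.

For the second part, restrict to $\mu$-strongly convex functions with $\mu=2\epsilon^2/\Delta$. For these, $\|\nabla f(x)\|\le\epsilon$ implies $f(x)\le\Delta/4$. Apply Theorem 1 with $\kappa=\ell\Delta/(2\epsilon^2)$. ∎

## C Proofs of the Upper Bounds

### C.1 Proof of Theorem 3

We apply the accelerated proximal point method recursively. We use Proposition 2 of Schmidt et al. (2011) in the following form.

*Let $M$ be convex and $\bar\lambda$-smooth. Run AGD with step $1/\bar\lambda$ and momentum $(j-1)/(j+2)$, starting within distance $R$ of a minimizer $x^\star$, with gradient errors of norm at most $\delta$. Then*
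$$M(x_j)-M(x^\star)\le\frac{2\bar\lambda}{(j+1)^2}\Big(R+\frac{j(j+1)\delta}{\bar\lambda}\Big)^2.\tag{9}$$

Fix a large integer $b$. Consider functions $F=f+q$, where $q$ is a known quadratic with Hessian $(\lambda-\ell/\kappa)I\succeq0$. Such an $F$ is $\lambda$-strongly convex and $(\ell+\lambda)$-smooth.

We define a routine $\mathrm{Halve}(F,x)$. Given a stored point $x$, it returns a queried point $z$ whose reported gradient satisfies $\|\nabla F(z)\|\le\frac12\|\nabla F(x)\|$, against any locally consistent oracle.

**Base case.** If $\lambda\ge\ell$, take one gradient step with step size $1/(\ell+\lambda)$, keeping $x$ stored. The gradient-step map is $\frac12$-Lipschitz, so the gradient norm is halved.

**Recursive case.** Otherwise put
$$\bar\lambda=b^2\lambda,\qquad D=\|\nabla F(x)\|/\lambda,\qquad\delta=\lambda D/(200b^2),$$
$$F_y(z)=F(z)+\tfrac{\bar\lambda}2\|z-y\|^2,\qquad M(y)=\min_zF_y(z).$$
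The function $M$ is $\bar\lambda$-smooth and $(\lambda/2)$-strongly convex. It has the same minimizer $x^\star$ as $F$, and $\|x-x^\star\|\le D$.

If $\|\nabla F_y(z)\|\le\delta$, then $\nabla F(z)$ is within $\delta$ of $\nabla M(y)$. Indeed, it equals $\nabla M(y')$ at $y'=z+\nabla F(z)/\bar\lambda$, and $\|y'-y\|\le\delta/\bar\lambda$.

Starting from $x$, run $\lceil\log_2(4b^2)\rceil$ rounds of $8b$ accelerated steps on $M$, restarting after each round. Obtain each gradient from such a point $z$, found by repeated calls to $\mathrm{Halve}(F_y,\cdot)$ beginning at $x$. Make one more such evaluation at the final iterate and return its point $z$. Keep $x$ and all these points $z$ stored until the call returns, and discard the other points of completed inner calls.

**Correctness.** At any moment, the outer steps taken so far depend only on answers at stored points. These answers agree with a single function in the class, so we may apply (9) to that function. With strong convexity, a round that starts at distance at most $R$ from $x^\star$ satisfies
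$$\|x_j-x^\star\|\le\frac{3bR}{j+1}+\frac{3j\delta}{b\lambda}.$$
Each round therefore replaces $R$ by at most $R/2+24\delta/\lambda$, and all evaluation points $y$ lie within $O(bD)$ of $x$.

It follows that $\|\nabla F_y(x)\|=O(b^3\lambda D)$, so $O(\log b)$ inner calls suffice for each evaluation. The returned point satisfies
$$\|\nabla F(z)\|\le\bar\lambda\Big(\frac D{4b^2}+\frac{48\delta}\lambda\Big)+\delta\le\frac{\lambda D}2,$$
as required.

**Cost.** Each level of the recursion multiplies $\lambda$ by at least $b^2$, makes $O(b\log^2b)$ inner calls, and stores $O(b\log b)$ points. There are at most $\lceil\log\kappa/(2\log b)\rceil$ recursive levels. For $b$ large in terms of $\alpha$, one call to $\mathrm{Halve}(f,\cdot)$ thus uses $O_\alpha(\kappa^{1/2+\alpha/2})$ queries and $O_\alpha(\log\kappa)$ stored points.

Finally, $\|\nabla f(0)\|^2\le2\ell\Delta$ and $f(x)\le\kappa\|\nabla f(x)\|^2/(2\ell)$. So $O(\log\kappa)$ calls reach a target, and Lemma 5 supplies the Lyapunov function. ∎

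### C.2 Proof of Lemma 8

Write $\beta=1-\theta$ and $g^+=\nabla f(x^+)$. The error bound for the trapezoidal rule, used in this context by Marumo and Takeda (2024), gives
$$f(x^+)-f(x)\le\tfrac12\langle g+g^+,v^+\rangle+M^3/12.$$
Substituting $g=\beta v-v^+$,
$$E^+-E-\frac{M^3}{12}\le\tfrac12\langle g,v+v^+\rangle+\tfrac{2-\theta}4\big(\|v^+\|^2-\|v\|^2\big)=-\frac\theta4\|v+v^+\|^2.$$

Let $H$ and $H^+$ be the averages of $\nabla^2f$ over the segments $[x-v,x]$ and $[x,x^+]$. Then $g-g^-=Hv$, $g^+-g=H^+v^+$ and $\|H^+-H\|\le M$. Since $v^++g=\beta v$,
$$Q^+=\langle g^+,v^+\rangle-\langle g,\beta v^+-g^+\rangle=\beta\langle g^+,v\rangle-\beta\langle g,v^+\rangle.$$
Hence $Q^+-\beta Q=\beta\,v^\top(H^+-H)v^+$, which has absolute value at most $M^3$. ∎

### C.3 Proof of Theorem 4

Put $M=\theta^3/2$. Smoothness gives $f(x-g)\le f(x)-\frac78\|g\|^2$. Since $\theta\le1/4$,
$$E-f(x-g)\ge\tfrac78\|g\|^2-\tfrac12\|g\|\|v\|+\tfrac7{16}\|v\|^2\ge\tfrac3{16}\big(\|g\|^2+\|v\|^2\big)\ge\tfrac3{32}\|v^+\|^2.\tag{10}$$
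In particular $\mathcal V\ge E\ge\inf f$. Now consider a valid state with $\|g\|>16\theta^4$.

**Case (a).** By (10), $E$ falls by at least $3\theta^6/128\ge\theta^6/50$.

**Case (b).** Let $e=v^+/\|v^+\|$. Since $\|H^+-\nabla^2f(x)\|\le M/2$, we have $e^\top\nabla^2f(x)e\le-\frac{15}{16}\theta^2$. Taylor's theorem gives
$$f(z)\le f(x)-\tfrac{15}{32}\theta^6+\tfrac16\theta^6.$$
Also,
$$f(x)-E=-\tfrac\theta4\|v\|^2-\tfrac12\langle v^+,v\rangle\le\theta^6/8.$$
So $E$ again falls by at least $\theta^6/50$.

In both cases the term containing $Q$ rises by at most $\theta^6/100$. Thus $\mathcal V$ falls by at least $\theta^6/100\ge\theta^7/(400\chi)$.

**Case (c).** Using $g^-=g-Hv$ and $g=\beta v-v^+$,
$$Q=\|g\|^2+\theta\langle g,v\rangle+v^\top Hv^+,$$
$$2\beta\,v^\top Hv^+=\beta^2v^\top Hv+(v^+)^\top Hv^+-g^\top Hg.$$
Validity gives $v^\top Hv\ge-\theta^2M^2$. The failure of test (b) gives $(v^+)^\top Hv^+\ge-\theta^2M^2-M^3$. Since $\|H\|\le1/4$ and $\beta\ge3/4$,
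$$Q\ge\tfrac56\|g\|^2-\tfrac12\theta^4\|g\|-\tfrac12\theta^8\ge\tfrac34\|g\|^2\ge192\,\theta^8.$$
In the other direction, $\|g\|\le2M$ and $\|g^-\|\le\frac94M$, so $Q\le2\theta^6$.

By Lemma 8, $Q^+\le(1-\theta/2)Q$. Both $Q$ and $(1-\theta/2)Q$ lie in the interval $[2\theta^8,2\theta^6]$, on which $\psi$ is not clipped. As $\psi$ is nondecreasing, it falls by at least $\theta/(2\chi)$.

Lemma 8 also gives $E^+\le E+\theta^9/96$. Since $\theta^2\chi\le(\ln16)/16$,
$$\mathcal V-\mathcal V^+\ge\frac{\theta^7}{200\chi}-\frac{\theta^9}{96}\ge\frac{\theta^7}{400\chi}.$$

Finally, set $V=400\chi\theta^{-7}\mathcal V$ on valid states and $V=\infty$ elsewhere. The method stores two points and makes at most three queries per iteration, so $V$ is a 3-local Lyapunov function. Initially $\mathcal V\le f(0)+\theta^6/100$. Undoing the scaling gives the stated bound. ∎
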